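# Optimal Stochastic Strongly Convex Optimization over the Semidefinite Cone with the Fewest Rank-One Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that avoid projecting onto the positive semidefinite cone use rank-one updates instead, usually one eigenvector per iteration. We determine how many such updates are needed to reach the optimal error $G^2/(\beta T)$ of stochastic strongly convex optimization over $d\times d$ matrices. In general the answer is $\Theta(d\min\{\sqrt T,d\})$, so in the worst case eigenvectors save nothing over $\sqrt T$ full projections. If the subgradients have nuclear norm at most $\kappa G$, the answer is $\min\{\kappa^2T,\ \kappa\sqrt{dT},\ d^2\}$ up to a factor $\log d$. The middle term is attained by a new variance-reduced method, which needs polynomially fewer updates than both eigenvector methods and projection methods. The lower bound holds for randomized methods with unlimited computation, unlimited exact gradients and arbitrary adaptive rank-one updates. It rests on a conservation law for a random rotation that is queried on rank-one matrices.

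## 1 INTRODUCTION

Learning a distance metric or a kernel means optimizing over positive semidefinite (PSD) matrices. A stochastic gradient is cheap in such problems, while a projection onto the PSD cone takes a full eigendecomposition. We study the problem

$$
\min_{X\in\mathbb S^d}\ f(X)=f_0(X)+\frac\beta2\|X\|^2\qquad\text{s.t.}\quad c(X)=-\lambda_{\min}(X)\le0. \tag{1}
$$

Here $\mathbb S^d$ is the space of symmetric $d\times d$ matrices, $\|\cdot\|$ is the Frobenius norm, and $f_0$ is convex with stochastic subgradients of size $G$. Projected stochastic gradient descent (SGD) reaches the optimal error $O(G^2/(\beta T))$ with $T$ gradients and $T$ projections [5].

The Epro-SGD method of Chen, Yang, Lin, Zhang and Chang [1] runs SGD on $f+\lambda[c]_+$. On problem (1) it computes one eigenvector per iteration and only $\log T$ projections, with the aim of saving a factor $d$ in cost. Its error bound, however, scales as $1/\rho^2$, where $\rho$ is the least norm of a subgradient of $c$ on the boundary. The value $\rho=1$ is used in [1]. The correct value is $1/\sqrt d$ [3], because $-I/d\in\partial c(0)$, and this cancels the saving. It has remained unclear whether a better use of eigenvectors can restore it.

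We answer this by counting *rank-one updates*. An eigenvector is one update, and a projection is at most $d$ updates. Let $\kappa G$ bound the nuclear norm of the subgradients of $f_0$. One can always take $\kappa=\sqrt d$.

| Method | Updates for error $G^2/(\beta T)$ |
|---|---|
| Penalized SGD, following [1, 2, 3] | $O(\kappa^2T)$ |
| Accelerated projections, following [4] | $O(d\sqrt T)$ |
| **Sketch-SGD** (Theorem 1), for $\kappa^2T\ge d$ | $O(\kappa\sqrt{dT}\log d)$ |
| **Every rank-one method** (Theorem 4) | $\Omega(\min\{\kappa^2T,\ \kappa\sqrt{dT},\ d^2\})$ |

The last two rows are our contributions.

For general objectives, the intended saving is impossible. The budget of Epro-SGD is $T+d\log T$ updates, which is far below the necessary $d\sqrt T$ whenever $1\ll T\ll d^2$.

For objectives with small $\kappa$, one eigenvector per iteration is more than is needed. With $\kappa=1$ and $T=d^2$, both earlier approaches use order $d^2$ updates, whereas Sketch-SGD uses $O(d^{3/2}\log d)$.

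## 2 RELATED WORK

Mahdavi et al. [2] introduced SGD with a single projection. The optimal dependence on $T$ was obtained with $\log T$ projections in [1] and with one projection in [3]. All three evaluate a subgradient of $c$ in every iteration. Thekumparampil et al. [4] use only projections, and need $O(1/\epsilon)$ of them alongside $O(1/\epsilon^2)$ gradients on Lipschitz problems. Section 3.3 adapts both approaches to our setting.

Frank–Wolfe methods also make one rank-one update per iteration [6]. Their classical lower bounds show that an accurate solution has large rank, and such arguments cannot give more than $d$. Garber [7] proves lower bounds for weak proximal oracles, such as sparse projections, in a dimension that grows with the number of calls. Our bound lets the method choose its updates freely, and it remains valid up to order $d^2$ updates.

Nesterov [8] smooths the largest eigenvalue by the matrix softmax, whose gradient has full rank. Randomized low-rank alternatives appear in [9, 10]. Our smoothing is the sketch of Carmon et al. [10], with six random vectors in place of one. The new property is a bound on the *difference* of two coupled sketches by a Bregman divergence. This allows variance reduction, in the spirit of sampling from the difference in matrix games [11]. We combine it with accelerated variance reduction [12, 13], gradient sliding [14] and epochs [5].

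Lower bounds for adaptive matrix–vector products use the conditional invariance of random matrices [15, 16], as we do. Those bounds count unrestricted products and cannot yield our additional factor $d$. Meyer, Swartworth and Woodruff [17] study Kronecker-structured products, with lower bounds for trace and eigenvalue estimation under a conditioning assumption on the queries. Our Theorem 3 concerns linear systems and needs no such assumption.

## 3 SKETCH-SGD ALGORITHM

This section defines the model, presents the new method, and derives the two remaining upper bounds as variants.

### 3.1 SETUP AND BACKGROUND

Let $X_*$ solve (1), and assume $d,T\ge2$. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $X_+$ for the projection onto the PSD cone. The Bregman divergence of $h$ is $D_h(S,Y)=h(S)-h(Y)-\langle\nabla h(Y),S-Y\rangle$. The letter $C$ denotes absolute constants. We make two assumptions.

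- **A1.** At any $X\in\mathbb S^d$ the oracle returns $g(X)$ with $\mathbb E g(X)\in\partial f_0(X)$ and $\mathbb E\|g(X)\|^2\le G^2$.
- **A2.** $|f_0(X)-f_0(X')|\le\kappa G\|X-X'\|_{\rm op}$ for all $X,X'$, where $1\le\kappa\le\sqrt d$.

**Definition.** A *rank-one method with $N$ updates* chooses at most $N$ vectors $u\in\mathbb R^d$ during its run, adaptively and with arbitrary randomized computation. Each oracle query lies in the linear span of the identity, the gradients received so far, and the matrices $uu^\top$ chosen so far. The output is a PSD matrix in the same span.

**Remarks.** A1 makes $f_0$ $G$-Lipschitz, so it implies A2 with $\kappa=\sqrt d$. The definition covers projected SGD, Epro-SGD, Frank–Wolfe, truncated eigendecompositions and low-rank sketches. It also covers factorized iterates $UU^\top$, at one update per new column. Entrywise operations on dense matrices are not free in this model.

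Put $\lambda=\kappa G$ and define the augmented objective
$$F(X)=f(X)+\lambda[c(X)]_+.$$
The first lemma turns a near-minimizer of $F$ into a feasible point.

**Lemma 1.** *Under A2, $f(X_+)\le F(X)$ for every $X$. Hence $X_*$ minimizes $F$. If $X'$ keeps only the $2r$ largest eigenvalues of $X_+$, then*
$$f(X')-f(X_*)\le2\big(F(X)-F(X_*)\big)+\frac{2\lambda^2}{\beta r}.$$

*Proof.* The first claim follows from $\|X-X_+\|_{\rm op}=[c(X)]_+$ and $\|X_+\|\le\|X\|$. For the second we may assume $2r<d$. Let $\Delta=F(X)-F(X_*)$, and order eigenvalues decreasingly. The same argument gives $f(X')\le F(X)+\lambda[\lambda_{2r+1}(X)]_+$.

By optimality, $X_*=(-g_*/\beta)_+$ for some $g_*\in\partial f_0(X_*)$, so $\operatorname{tr}X_*\le\lambda/\beta$. Strong convexity gives $\|X-X_*\|^2\le2\Delta/\beta$. By Weyl's inequality,
$$\lambda_{2r+1}(X)\le\frac{\lambda}{\beta r}+\sqrt{\frac{2\Delta}{\beta r}}.$$
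Multiply by $\lambda$ and use $\lambda\sqrt{2\Delta/(\beta r)}\le\Delta+\lambda^2/(2\beta r)$. ∎

Next we smooth the penalty. For $Y\in\mathbb S^{d+1}$ and a standard Gaussian matrix $\Gamma\in\mathbb R^{(d+1)\times6}$, define
$$p(Y)=\mathbb E\log\operatorname{tr}(\Gamma^\top e^Y\Gamma),\qquad P_\Gamma(Y)=\frac{e^{Y/2}\Gamma\Gamma^\top e^{Y/2}}{\operatorname{tr}(\Gamma^\top e^Y\Gamma)}.$$
The following lemma is proved in the supplement.

**Lemma 2.** *The function $p$ is convex and $1$-smooth, $\nabla p(Y)=\mathbb EP_\Gamma(Y)$, and $0\le p(Y)-\lambda_{\max}(Y)\le\log(6d+6)$. Moreover, for all $Y,Y'$,*
$$\mathbb E\|P_\Gamma(Y)-P_\Gamma(Y')\|^2\le80\,D_p(Y',Y).$$

For an accuracy $\epsilon>0$, set
$$\mu=\frac{\epsilon}{10\lambda\log(6d+6)},\qquad h(X)=\lambda\mu\,p\big(\operatorname{diag}(-X/\mu,0)\big),\qquad L=\frac{80\lambda}{\mu}. \tag{2}$$
Let $\nabla_\Gamma h(X)$ be $-\lambda$ times the leading $d\times d$ block of $P_\Gamma(\operatorname{diag}(-X/\mu,0))$. This *sketch* has rank at most six and mean $\nabla h(X)$. By Lemma 2, $h$ is convex and $L$-smooth, and
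$$0\le h-\lambda[c]_+\le\frac\epsilon{10},\qquad\mathbb E\|\nabla_\Gamma h(Y)-\nabla_\Gamma h(S)\|^2\le L\,D_h(S,Y). \tag{3}$$

A sketch needs only the action of a matrix exponential on six vectors. This is a Krylov computation comparable to finding an eigenvector [10]. The exact gradient $\nabla h$ needs one eigendecomposition. We treat both operations as exact.

### 3.2 MAIN ALGORITHM

Algorithm 1 occasionally decomposes a snapshot $S$ in full. It then estimates the gradient of $h$ at $m$ further points by low-rank corrections to $\nabla h(S)$. Each estimate serves a block of $\ell$ SGD steps.

**Algorithm 1: Sketch-SGD**

**Input:** $T$ and an integer $m\ge1$. Set $X^1=0$.

For epochs $k=1,\dots,\lceil\log_2T\rceil$:

1. Set $\epsilon=G^2/(2^k\beta)$, take $h$ and $L$ from (2), and put
$$M=\max\Big\{40,\Big\lceil20\sqrt{\tfrac L{\beta m}}\Big\rceil\Big\},\qquad\theta=\frac{20}M,\qquad\nu=2L\theta,$$
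$$T_k=200\cdot2^k,\qquad\ell=\Big\lceil\frac{T_k}{mM}\Big\rceil,\qquad\alpha=\frac{T_k}{\ell mM},\qquad\eta=\frac{\alpha\epsilon}{20G^2}.$$
2. Set $S_0=Z=X=X^k$.
3. For $j=1,\dots,M$, compute $\nabla h(S_{j-1})$ and run $m$ blocks as follows.
   - Set $Y=\theta Z+(1-\theta)S_{j-1}$, draw a fresh $\Gamma$, and set
   $$H=\nabla h(S_{j-1})+\nabla_\Gamma h(Y)-\nabla_\Gamma h(S_{j-1}).$$
   - Repeat $\ell$ times: let $\tilde g=g(X)/\alpha$ with probability $\alpha$ and $\tilde g=0$ otherwise, and update
   $$X\leftarrow\arg\min_{X'}\ \langle\tilde g+H,X'\rangle+\frac\beta2\|X'\|^2+\frac\nu2\|X'-Z\|^2+\frac{\|X'-X\|^2}{2\eta}. \tag{4}$$
   - Replace $Z$ by the average of these $\ell$ new iterates.

   Then set $S_j=\theta\bar Z+(1-\theta)S_{j-1}$, where $\bar Z$ averages the $m$ new values of $Z$.
4. Set $X^{k+1}=\frac1M\sum_{j=1}^MS_j$.

**Output:** the projection of the last $X^{k+1}$.

The minimizer in (4) is a linear combination of $X,Z,\tilde g,H$, so this is a rank-one method. We analyze one epoch for a general penalty $q$, in order to reuse the result in Section 3.3.

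**Lemma 3.** *Assume A1, and let $F=f+q$ with $q$ convex. Suppose that in epoch $k$ the function $h$ is convex and $L$-smooth, and $q\le h\le q+\epsilon/10$. Suppose also that, conditionally on the past,*
$$\mathbb EH=\nabla h(Y),\qquad\mathbb E\|H-\nabla h(Y)\|^2\le L\,D_h(S_{j-1},Y).$$
*If $\mathbb EF(X^k)-\min F\le\epsilon$, then $\mathbb EF(X^{k+1})-\min F\le\epsilon/2$.*

*Proof.* Let $X_*$ minimize $F$, and consider one step $X\to X^+$. Strong convexity of the objective in (4) gives
$$
\begin{aligned}
&\langle\tilde g+H,X^+-X_*\rangle+\tfrac\beta2\big(\|X^+\|^2-\|X_*\|^2\big)+\tfrac\nu2\big(\|X^+-Z\|^2+\|X^+-X_*\|^2-\|Z-X_*\|^2\big)\\
&\qquad\le\tfrac1{2\eta}\big(\|X-X_*\|^2-\|X^+-X_*\|^2-\|X^+-X\|^2\big).
\end{aligned}
$$
Since $\tilde g$ is unbiased and $f_0$ is $G$-Lipschitz,
$$\mathbb E[f_0(X^+)-f_0(X_*)]\le\mathbb E\big[\langle\tilde g,X^+-X_*\rangle+(G+\|\tilde g\|)\|X^+-X\|\big].$$
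The last product is at most $\|X^+-X\|^2/(2\eta)+\eta(G+\|\tilde g\|)^2/2$. The second of these terms has mean at most $2\eta G^2/\alpha=\epsilon/10$.

Put $\Psi=\frac\nu2\|Z-X_*\|^2+\frac1{2\eta\ell}\|X-X_*\|^2$, and let primes denote values after a block. Averaging over the block and applying Jensen's inequality gives
$$\mathbb E\Big[f(Z')-f(X_*)+\langle H,Z'-X_*\rangle+\frac\nu2\|Z'-Z\|^2\Big]\le\mathbb E[\Psi-\Psi']+\frac\epsilon{10}. \tag{5}$$

Write $S=S_{j-1}$, $Y'=\theta Z'+(1-\theta)S$ and $\xi=H-\nabla h(Y)$. Smoothness gives
$$h(Y')\le h(Y)+\theta\langle\nabla h(Y),X_*-Z\rangle+\theta\langle H,Z'-X_*\rangle-\theta\langle\xi,Z'-X_*\rangle+\tfrac{L\theta^2}2\|Z'-Z\|^2.$$
The first two terms are the linearization of $h$ at $Y$, evaluated at $\theta X_*+(1-\theta)S$. Their sum is therefore at most $\theta h(X_*)+(1-\theta)(h(S)-D_h(S,Y))$. Since $\mathbb E\langle\xi,Z-X_*\rangle=0$,
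$$-\theta\,\mathbb E\langle\xi,Z'-X_*\rangle\le\mathbb E\Big[\frac{\|\xi\|^2}{2L}+\frac{L\theta^2}2\|Z'-Z\|^2\Big].$$
As $\theta\le1/2$, the term $-(1-\theta)D_h(S,Y)$ absorbs the variance. Let $\Phi=f+h$. Combining these bounds with (5), the convexity of $f$ and $\nu=2L\theta$, we obtain
$$\mathbb E[\Phi(Y')-\Phi(X_*)]\le(1-\theta)\mathbb E[\Phi(S)-\Phi(X_*)]+\theta\,\mathbb E[\Psi-\Psi']+\frac{\theta\epsilon}{10}.$$

The snapshot $S_j$ is the average of $m$ points $Y'$. Average over them, sum over $j$, and divide by $\theta M$. With $\Psi_0$ the initial value of $\Psi$, this yields
$$\mathbb E[\Phi(X^{k+1})-\Phi(X_*)]\le\frac{(1-\theta)\,\mathbb E[\Phi(S_0)-\Phi(S_M)]}{20}+\frac{\mathbb E\Psi_0}{mM}+\frac\epsilon{10}.$$
The first term is at most $1.1\epsilon/20$. Since $\mathbb E\|X^k-X_*\|^2\le2\epsilon/\beta$, the second is at most
$$\frac{40L\epsilon}{\beta mM^2}+\frac{\epsilon}{\beta\eta\ell mM}\le\frac\epsilon{10}+\frac\epsilon{10}.$$
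Passing from $\Phi$ to $F$ costs another $\epsilon/10$. The total is below $\epsilon/2$. ∎

**Theorem 1.** *Assume A1 and A2. Run Algorithm 1, but stop and return $0$ if it requests more than $830T$ gradients. The output $\widehat X$ is PSD and satisfies*
$$\mathbb Ef(\widehat X)-f(X_*)\le\frac{G^2}{\beta T}.$$
*The algorithm computes $J=O\big(\log T+\kappa\sqrt{T\log d/m}\big)$ eigendecompositions and at most $2mJ$ sketches. If $\kappa^2T\ge d$ and $m=d$, it makes $O(\kappa\sqrt{dT}\log d)$ rank-one updates.*

*Proof.* We have $F(X)\ge F(0)-G\|X\|+\frac\beta2\|X\|^2$, so $F(0)-F(X_*)\le G^2/(2\beta)$. By (3), Lemma 3 applies in every epoch. Together with Lemma 1, it bounds the expected error of the unstopped algorithm by $G^2/(2\beta T)$.

The number of gradient calls is a sum of independent Bernoulli variables with total mean at most $800T$. By Chebyshev's inequality it exceeds $830T$ with probability at most $1/T$. Returning $0$ in that event adds at most $G^2/(2\beta T)$ to the error.

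In epoch $k$ we have $L/\beta=800\kappa^22^k\log(6d+6)$. Summing $M$ over the epochs gives $J$. For $m=d$ there are at most $13dJ$ updates. Finally, $\kappa^2T\ge d$ implies
$$\log T\le\log d+\log(\kappa^2T/d)=O\big(\kappa\sqrt{T/d}\,\log d\big).\qquad∎$$

**Remark.** Once the second term of $J$ dominates, the product of the numbers of decompositions and sketches is $O(\kappa^2T\log d)$. Doubling the number of full decompositions thus halves the low-rank work.

### 3.3 TWO VARIANTS

The same analysis recovers the first two rows of the table.

**Theorem 2.** *Under A1 and A2, error $G^2/(\beta T)$ is attainable with $O(T)$ gradient calls and $O(\min\{\kappa^2T,\ d\sqrt T,\ d^2\})$ rank-one updates.*

*Proof.* For the first bound, move $\lambda[c]_+$ into $f_0$, and take $q=h=0$, $H=0$, $m=1$ and $L=\beta$. The new oracle adds a subgradient of $\lambda[c]_+$, which costs one eigenvector, to a term that equals $\kappa^2g(X)$ with probability $\kappa^{-2}$ and is zero otherwise. It satisfies A1 with $2\kappa G$ in place of $G$. Run the epochs with $T$ replaced by $C\kappa^2T$, and apply Lemma 1 with $r=\lceil C\kappa^2T\rceil$ instead of projecting. In expectation this takes $O(\kappa^2T)$ eigenvectors and $O(T)$ calls to $g$. Both counts can be capped as in Theorem 1.

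For the second bound, take $q(X)=G\|X-X_+\|$, which also satisfies $f(X_+)\le f(X)+q(X)$. Let $h$ be $\epsilon/10$ plus the Moreau envelope of $q$ with parameter $1/L=\epsilon/(5G^2)$. Take $m=1$ and $H=\nabla h(Y)$, which is a multiple of $Y-Y_+$. Lemma 3 applies, and the epochs use $O(\sqrt T)$ projections in total.

For the third bound, $d(d+1)/2$ fixed rank-one matrices span $\mathbb S^d$. ∎

## 4 A MATCHING LOWER BOUND

We first show that rank-one queries solve a certain random linear system slowly. We then encode that system in problem (1).

### 4.1 RANK-ONE QUERIES TO A RANDOM ROTATION

Let $\mathcal M=\mathbb R^{n\times n}$, and let $O$ be a Haar-distributed orthogonal transformation of this $n^2$-dimensional space. A *query* is a matrix $R\in\mathcal M$ of rank at most one. Its answer is $(OR,O^\top R)$. After queries $R_1,R_2,\dots$, the map $O$ is known from $V$ onto $W$, where
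$$V=\operatorname{span}\{R_i,O^\top R_i\},\qquad W=OV=\operatorname{span}\{R_i,OR_i\}.$$

Fix the random seed of the querying strategy. By invariance of Haar measure, conditionally on the past, $O:V^\perp\to W^\perp$ is a uniformly random isometry. We split each query into two *steps*.

- In a *forward* step, $v$ is the normalized projection of $R$ onto $V^\perp$. Then $w=Ov$ is uniform on the unit sphere of $W^\perp$.
- In a *backward* step, $w$ is the normalized projection of $R$ onto $W^\perp$. Then $v=O^\top w$ is uniform on the unit sphere of $V^\perp$.

Each step adds $v$ to $V$ and $w$ to $W$. A step is skipped if the projection vanishes. We consider at most $n^2/4$ queries, so $\dim V^\perp\ge n^2/2$ throughout.

The quantity we track is the Galerkin residual of the operator $\mathrm{Id}-O$.

**Lemma 4.** *Almost surely, at every step, $\mathrm{Id}-O$ is injective on $V$, and $(\mathrm{Id}-O)V$ is a complement of both $V^\perp$ and $W^\perp$. Let $\varphi$ and $\psi$ be the projections along $(\mathrm{Id}-O)V$ onto $V^\perp$ and $W^\perp$. Then*
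$$(x,y):=\langle\varphi x,\varphi y\rangle=\langle\psi x,\psi y\rangle.$$
*Write $|x|^2=(x,x)$. For a step $(v,w)$, let $a=(x,v)$, $b=(x,w)$ and $s=(v,w)$, computed before the step. After it,*
$$\varphi_{\rm new}x=\varphi x-\frac a{1-s}(v-\varphi w),\qquad|x|_{\rm new}^2=|x|^2+\frac{2ab}{1-s}. \tag{6}$$

*Proof.* Assume injectivity at the current step. For $z\in V$,
$$\langle z-Oz,z\rangle=-\langle z-Oz,Oz\rangle=\tfrac12\|z-Oz\|^2.$$
Thus $(\mathrm{Id}-O)V$ meets $V^\perp$ and $W^\perp$ only in $0$, and counting dimensions shows that it is a complement of each.

Write $\varphi x-\psi x=z-Oz$ with $z\in V$. Then $\varphi x-z=\psi x-Oz$, and each side is an orthogonal sum. Hence $\|\varphi x\|=\|\psi x\|$, and polarization gives the equality of inner products.

We have $\varphi v=v$ and $\psi w=w$, so $|v|=|w|=1$ and $s=\langle\psi v,w\rangle=\langle v,\varphi w\rangle$. One of $v,w$ is uniformly random, so $s<1$ almost surely. Then $|v-w|^2=2-2s>0$, and injectivity persists.

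The proposed $\varphi_{\rm new}x$ is orthogonal to $V$ and to $v$. It differs from $x$ by an element of $(\mathrm{Id}-O)(V+\mathbb Rv)$, so it is the new projection. Expanding its squared norm gives (6). ∎

A subscript $i$ will denote the state after step $i$. Group the queries into *batches* of $r=\lfloor c_0n\rfloor$, where $c_0\le1/2$ is a small absolute constant. The next lemma says that a single batch cannot find a nearly invariant vector. It is the only place where the rank of the queries matters. Its proof is in the supplement.

**Lemma 5.** *For $c_0$ small enough and $n$ large enough, the following holds for each batch with probability at least $1-Ce^{-c_0n^2}$. If the batch begins after step $j$, then for every step $i$ in it,*
$$\|z\|\le2\,|z-Oz|_j\qquad\text{for all }z\in V_i\cap V_j^\perp. \tag{7}$$

Let $\mathcal G$ be the event that (7) holds in all batches. On this event the residual of any fixed vector nearly keeps its length.

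**Lemma 6.** *There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. Let $n\le N\le c_1n^2$ and $\delta=C_1\sqrt N/n$. For each fixed unit vector $x\in\mathcal M$, after $N$ queries,*
$$\Pr\big(\mathcal G\text{ and }\big||x|^2-1\big|>\delta\big)\le e^{-20n}.$$

*Proof.* Taking $c_1$ small forces $n$ to be large. There are $t\le CN/n$ batches, each with at most $n$ steps. Let $\tau$ be the first step at which $\big||x|_i^2-1\big|>1/2$ or (7) fails, or the last step if there is none. All sums below run over $i\le\tau$. Let $a_i,b_i,s_i$ be the quantities in (6) at step $i$. Then $|a_i|,|b_i|\le2$.

*Small variables.* Let $\omega_i$ be the uniformly random vector of step $i$. Call $\zeta_i=\langle y_i,\omega_i\rangle$ a *coordinate* if $y_i$ is determined before the step and $\|y_i\|\le1$. The standard bounds for a sphere in dimension at least $n^2/2$ give
$$\mathbb E[e^{u\zeta_i}\mid\text{past}]\le e^{u^2/n^2},\qquad\mathbb E[e^{n^2\zeta_i^2/8}\mid\text{past}]\le\sqrt2. \tag{8}$$
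So for any sequence of coordinates and any batch, except with probability $e^{-24n}$,
$$\sum_{\rm batch}\zeta_i^2\le\frac{200}n,\qquad\text{and hence}\qquad\sum_{\rm batch}|\zeta_i|\le15. \tag{9}$$

We use (9) for four sequences. The first is $s_i$, which gives $|s_i|\le1/2$. The second is $b_i/2$ at forward steps and $a_i/2$ at backward steps. The other factor of $a_ib_i$ is determined before the step. The last two sequences appear below.

*Each batch has bounded quadratic variation.* Consider a batch beginning after step $j<\tau$. For $y\in\mathcal M$, write $y-\varphi_iy=z-Oz$ with $z\in V_i$, and let $z_i(y)$ be the component of $z$ orthogonal to $V_j$. This is linear in $y$. Applying $\varphi_j$ gives
$$\varphi_jy-\varphi_iy=\varphi_j\big(z_i(y)-Oz_i(y)\big).$$
Take the inner product with $z_i(y)$, which is orthogonal to $\varphi_iy$. Since $|z_i(y)|_j=|Oz_i(y)|_j=\|z_i(y)\|$, we get
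$$\langle\varphi_jy,z_i(y)\rangle=\tfrac12\,|z_i(y)-Oz_i(y)|_j^2.$$
Whenever (7) holds at step $i$, it follows that
$$\|z_i(y)\|\le8\,|y|_j. \tag{10}$$

Put $\vartheta_i=a_i/(1-s_i)$. By (6),
$$z_i(x)=z_{i-1}(x)+\vartheta_i\big(v_i+z_{i-1}(w_i)\big).$$
Since $v_i\perp V_{i-1}$,
$$\|z_i(x)\|^2\ge\|z_{i-1}(x)\|^2+\vartheta_i^2+2\vartheta_i\chi_i,\qquad\chi_i=\langle z_{i-1}(x),z_{i-1}(w_i)\rangle. \tag{11}$$

On $W_{i-1}^\perp$ the seminorm $|\cdot|_j$ equals $\|\cdot\|$. So by (10), $\chi_i$ is the value at $w_i$ of a linear functional of norm at most $128$ that is determined before the step. At forward steps, $\chi_i/128$ is therefore a coordinate, which is our third sequence, and $|\vartheta_i|\le4$. At backward steps, $|\chi_i|\le128$ and $|\vartheta_i|\le2|a_i|$, where $a_i/2$ is a coordinate.

Thus (9) gives $\sum_{\rm batch}|\vartheta_i\chi_i|\le C$. On $\mathcal G$, (10) gives $\|z_i(x)\|\le16$ throughout the batch. Summing (11) yields $\sum_{\rm batch}a_i^2\le C$.

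Replacing $O$ by $O^\top$ exchanges $V$ with $W$, $\varphi$ with $\psi$, and $a_i$ with $b_i$, and it leaves (7) unchanged. With the mirror image of $\chi_i/128$ as the fourth sequence, we likewise get $\sum_{\rm batch}b_i^2\le C$. Hence on $\mathcal G$, except with probability $4te^{-24n}$,
$$\sum_i(a_i^2+b_i^2)\le Ct. \tag{12}$$

*Conclusion.* By (6),
$$|x|_\tau^2-1=\sum_i2a_ib_i+\sum_i\frac{2a_ib_is_i}{1-s_i}.$$
Write $2a_ib_i=4\rho_i\zeta_i$, where $\zeta_i$ is the second sequence of coordinates and $\rho_i\in\{a_i,b_i\}$ is determined before the step. By (9) and Cauchy–Schwarz, the second sum is at most $Ct/n$ in absolute value.

By (8), $\exp\big(u\sum4\rho_i\zeta_i-16u^2\sum\rho_i^2/n^2\big)$ is a supermartingale for every real $u$. So the probability that (12) holds and the first sum exceeds $y$ in absolute value is at most $2\exp(-y^2n^2/(Ct))$. For $y$ a large enough constant times $\sqrt{t/n}$, this is at most $2e^{-24n}$.

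Altogether, $\big||x|_\tau^2-1\big|\le C_1\sqrt N/n$ on $\mathcal G$, except with probability $(4t+2)e^{-24n}\le e^{-20n}$. Choose $c_1$ so that $\delta\le1/2$. Then $\tau$ is the last step. ∎

**Theorem 3.** *Let $U=I_n/\sqrt n$ and $n\le N\le c_1n^2$, with $c_1$ small enough. For every randomized adaptive strategy making $N$ rank-one queries, with probability at least $0.9$,*
$$\|U-(\mathrm{Id}-O)A\|_*\ge\frac{c_2\,n}{\sqrt N}\qquad\text{for all }A\in V,$$
*where $c_2=1/(8C_1)$.*

*Proof.* Take a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. Apply Lemma 6 to $U$, and to the normalizations of $U\pm yz^\top$ for all $y,z$ in the net. By Lemma 5 and a union bound, all its conclusions hold with probability at least $0.9$.

Polarization then gives
$$|(U,yz^\top)|\le|\langle U,yz^\top\rangle|+\delta\le n^{-1/2}+\delta\le2\delta.$$
Let $Q$ be the matrix with $\langle Q,\cdot\rangle=(U,\cdot)$. The usual net argument gives $\|Q\|_{\rm op}\le4\delta$. By construction $Q$ is orthogonal to $(\mathrm{Id}-O)V$. Therefore, for $A\in V$,
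$$\tfrac12\le|U|^2=\langle Q,U-(\mathrm{Id}-O)A\rangle\le4\delta\,\|U-(\mathrm{Id}-O)A\|_*.\qquad∎$$

### 4.2 THE HARD INSTANCE

The objective will ask that $B\approx OA+\sigma U$, and the PSD constraint will enforce $A\approx B$. Gradients alone make no progress, because they only carry vectors from $A$ to $B$ and back.

**Theorem 4.** *There is an absolute constant $c_*>0$ with the following property. Let $1\le N\le c_*d^2$ and $1\le\kappa\le\sqrt d$. For every randomized rank-one method with $N$ updates and any number of gradient calls, some instance satisfying A1 and A2, with a noiseless oracle, has*
$$\mathbb Ef(\widehat X)-f(X_*)\ge c_*\,\frac{G^2}\beta\,\min\Big\{1,\ \frac{\kappa^2}N,\ \frac{\kappa^2d}{N^2}\Big\}.$$

*Proof.* For a large integer constant $C_2$, set
$$n=\min\{\lfloor d/4\rfloor,\ C_2N\},\qquad N'=2N+n,\qquad k=\Big\lceil\frac{25N'}{c_2^2n}\Big\rceil,$$
$$\gamma=\min\Big\{\frac G2,\ \frac{\kappa G}{4\sqrt n}\Big\},\qquad\sigma=\frac{\gamma}{4\beta k^{3/2}}.$$
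Choosing first $C_2$ large and then $c_*$ small ensures $n\le N'\le c_1n^2$ and $k\le n^2/2$.

*The objective.* Divide the leading $4n\times4n$ part of $X$ into $n\times n$ blocks $X_{ij}$, and define
$$\mathcal AX=X_{34}+X_{12},\qquad\mathcal BX=X_{34}-X_{12}.$$
Then $\mathcal A\mathcal A^*=\mathcal B\mathcal B^*=\mathrm{Id}$ and $\mathcal A\mathcal B^*=0$. For a Haar-random $O$, let
$$f_0(X)=\gamma\,\|O\mathcal AX-\mathcal BX+\sigma U\|+\frac\gamma{\sqrt n}\big(\operatorname{tr}X_{11}+\operatorname{tr}X_{22}\big). \tag{13}$$
Let $Y$ be the normalization of $O\mathcal AX-\mathcal BX+\sigma U$, or $0$ if that matrix vanishes. The oracle returns
$$g(X)=\gamma\big(\mathcal A^*O^\top Y-\mathcal B^*Y+\operatorname{diag}(I_{2n},0)/\sqrt n\big).$$
This matrix has Frobenius norm at most $2\gamma\le G$ and rank at most $4n$. Its nuclear norm is thus at most $4\gamma\sqrt n\le\kappa G$. So A1 and A2 hold.

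*Simulation by rank-one queries.* First query the $n$ diagonal matrix units, so that $U\in W$. Whenever the method chooses $uu^\top$, query its $(1,2)$ and $(3,4)$ blocks. This takes at most $N'$ queries, and we pad with zero queries to exactly $N'$.

Every matrix $X$ in the span available to the method satisfies $\mathcal AX\in V$ and $\mathcal BX\in W$. This is clear for the identity and for the updates. If it holds at a query point, then $Y\in W$, and so
$$\mathcal Ag(X)=\gamma O^\top Y\in V,\qquad\mathcal Bg(X)=-\gamma Y\in W.$$
Moreover, $g(X)$ and $f(X)$ depend only on the known part of $O$. Hence the method is a strategy in the sense of Section 4.1.

*The value of the output.* If $X$ is PSD, then
$$\|\mathcal AX-\mathcal BX\|_*=2\|X_{12}\|_*\le\operatorname{tr}X_{11}+\operatorname{tr}X_{22}.$$
Since $\|\cdot\|\ge\|\cdot\|_*/\sqrt n$ on $\mathcal M$, the triangle inequality gives
$$f(\widehat X)\ge\frac\gamma{\sqrt n}\,\|\sigma U-(\mathrm{Id}-O)\mathcal A\widehat X\|_*.$$
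By Theorem 3,
$$\mathbb Ef(\widehat X)\ge0.9\,c_2\gamma\sigma\sqrt{n/N'}\ge\frac{4\gamma\sigma}{\sqrt k}. \tag{14}$$

*The optimal value.* Let
$$A=\sigma\sum_{j=0}^{k-1}\Big(1-\frac{j+1}k\Big)O^jU,\qquad\text{so that}\qquad\sigma U-(\mathrm{Id}-O)A=\frac\sigma k\sum_{j=0}^{k-1}O^jU.$$
For $1\le j\le n^2/2$, the mean $\mathbb E\operatorname{tr}O^j$ is $1$ for even $j$ and $0$ for odd $j$ [18]. Also $\mathbb EO^j$ is a multiple of the identity. Consequently, for real coefficients $t_j$,
$$\mathbb E\Big\|\sum_{j<k}t_jO^jU\Big\|^2\le\sum_jt_j^2+\frac{(\sum_j|t_j|)^2}{n^2}\le2\sum_jt_j^2.$$

Take $X_{34}=X_{43}^\top=A$, $X_{33}=(AA^\top)^{1/2}$ and $X_{44}=(A^\top A)^{1/2}$, with all other entries zero. This $X$ is PSD, with $\|X\|=2\|A\|$ and $\mathcal AX=\mathcal BX=A$. Hence
$$\mathbb Ef(X_*)\le\gamma\sigma\sqrt{2/k}+4\beta\sigma^2k\le\frac{3\gamma\sigma}{\sqrt k}. \tag{15}$$

By (14) and (15), some fixed $O$ gives expected error at least $\gamma\sigma/\sqrt k=\gamma^2/(4\beta k^2)$.

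- If $n=C_2N$, then $k=O(1)$ and $\gamma^2=\Omega(G^2\min\{1,\kappa^2/N\})$.
- Otherwise $n=\lfloor d/4\rfloor$, so $k=O(N/d)$ and $\gamma^2=\Omega(\kappa^2G^2/d)$.

Both cases give the claim. ∎

Theorems 1, 2 and 4 combine into our main result.

**Corollary 1.** *Let $d$ and $T$ exceed an absolute constant. Let $N_*$ be the least number of updates with which a rank-one method guarantees expected error $G^2/(\beta T)$ under A1 and A2. Then*
$$\Omega\big(\min\{\kappa^2T,\ \kappa\sqrt{dT},\ d^2\}\big)\ \le\ N_*\ \le\ O\big(\min\{\kappa^2T,\ \kappa\sqrt{dT}\log d,\ d^2\}\big).$$
*Under A1 alone, $N_*=\Theta(d\min\{\sqrt T,d\})$. The upper bounds use $O(T)$ gradients, and the lower bounds allow any number.*

**Remark.** The hard instance can be made smooth. Replace the norm in (13) by its Moreau envelope with parameter $\sigma/\sqrt k$. The gradient keeps its form, and $f_0$ decreases by at most $\gamma\sigma/(2\sqrt k)$. Half of the gap therefore remains, while $f_0$ becomes $8\beta k^2$-smooth.

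## 5 AN EXAMPLE: LARGE MARGIN METRIC LEARNING

The main application in [1] is large margin nearest neighbor classification. With the constraint $X\succeq0$, it has the form (1) with
$$f_0(X)=\tau\,\mathbb E\,[1+a^\top Xa-b^\top Xb]_++(1-\tau)\langle K,X\rangle.$$
Here $\tau\in(0,1)$, $K$ is a fixed symmetric matrix, and $a,b$ are differences of data points of norm at most $R$.

Every stochastic gradient has nuclear norm at most $G=8\tau R^2+(1-\tau)\|K\|_*$. So A1 and A2 hold with $\kappa=1$. The dimension-free rate is attainable for this problem even though $\rho=1/\sqrt d$, and it takes only $O(\min\{T,\sqrt{dT}\log d\})$ updates.

The sparse formulation in [1] adds an entrywise $\ell_1$ term. Its subgradients are sign matrices, for which $\kappa$ can be of order $\sqrt d$. Theorem 4 is a worst-case statement and does not exclude a method tailored to that term. It does show that convexity and bounded gradients alone cannot justify the saving.

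## 6 CONCLUSIONS

We determined the number of rank-one updates needed for stochastic strongly convex optimization over the PSD cone. The result is tight up to constants for general objectives, and up to a factor $\log d$ for every bound on the nuclear norm of the gradients. Single eigenvectors are optimal when $\kappa^2T\le d$. Beyond that point, until the count reaches order $d^2$, a mixture of full decompositions and low-rank corrections is nearly optimal.

The lower bound counts rank-one updates and is not a bound on the running time of arbitrary algorithms. We do not know whether the factor $\log d$ can be removed.

## SUPPLEMENTAL MATERIALS

### Proof of Lemma 2

We use the theorem of Davis and Lewis [19]: a symmetric, convex, differentiable function of the eigenvalues is a convex, differentiable function of the matrix. Its gradient is the gradient in the eigenvalues, placed on the diagonal in the eigenbasis.

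Let $y_i$ be the eigenvalues of $Y$. By rotation invariance, $p(Y)=\mathbb E\log\sum_ie^{y_i}\chi_i$, where the $\chi_i$ are independent $\chi^2_6$ variables. They satisfy
$$\mathbb E\chi_i=6,\qquad\mathbb E\chi_i^2=48,\qquad\mathbb E\chi_i^{-1}=\tfrac14,\qquad\mathbb E\chi_i^{-2}=\tfrac18.$$
Jensen's inequality gives the upper bound on $p-\lambda_{\max}$. It also gives $\mathbb E\log\chi_i\ge\log4>0$, which yields the lower bound.

Put $\pi_i=e^{y_i}/\sum_le^{y_l}$, $K=\sum_i\pi_i\chi_i$ and $w_i=\pi_i\chi_i/K$. As a function of $y$, $p$ has gradient $\mathbb Ew$ and Hessian $\mathbb E[\operatorname{diag}(w)-ww^\top]$. The Hessian lies between $0$ and $I$. Applying the theorem to $p$ and to $\frac12\|y\|^2-p$ shows that $p$ is convex and $1$-smooth.

In the eigenbasis of $Y$, the diagonal of $P_\Gamma(Y)$ is $w$. Its off-diagonal entries have mean zero, since negating a row of $\Gamma$ preserves its law. So $\mathbb EP_\Gamma=\nabla p$. The weights needed at a snapshot are the scalar integrals
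$$\mathbb Ew_i=\int_0^\infty\frac{6\pi_i}{1+2s\pi_i}\prod_l(1+2s\pi_l)^{-3}\,ds.$$

The Hessian of $p$ has quadratic form $\sum_{i<j}\mathbb E[w_iw_j](a_i-a_j)^2$. That of $p_0(y)=\log\sum_ie^{y_i}$ is the same with $\pi_i\pi_j$ in place of $\mathbb E[w_iw_j]$. Under the probability measure with density $\chi_i\chi_j/36$, the mean of $K$ is at most $8$. By Jensen's inequality, for $i\ne j$,
$$\mathbb E[w_iw_j]\ge\tfrac{36}{64}\,\pi_i\pi_j.$$
So $p-p_0/2$ is convex in $y$, and hence in $Y$. This gives $D_p\ge D_{p_0}/2$.

Let $\Pi=e^Y/\operatorname{tr}e^Y$, and define $\Pi'$ and $\pi'$ likewise from $Y'$. Let $t_{ij}$ be the squared inner products between the two eigenbases. Relative entropy dominates squared Hellinger distance, so
$$D_{p_0}(Y',Y)=\sum_{i,j}t_{ij}\pi_i\log\frac{\pi_i}{\pi'_j}\ge\sum_{i,j}t_{ij}\Big(\sqrt{\pi_i}-\sqrt{\pi'_j}\Big)^2=\|\Pi^{1/2}-\Pi'^{1/2}\|^2=:\Delta.$$

Finally, let $B=\Pi^{1/2}\Gamma$ and $B'=\Pi'^{1/2}\Gamma$, so that $P_\Gamma(Y)=BB^\top/\|B\|^2$. Then
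$$\|P_\Gamma(Y)-P_\Gamma(Y')\|\le2\,\Big\|\frac B{\|B\|}-\frac{B'}{\|B'\|}\Big\|\le\frac{4\|B-B'\|}{\|B\|}.$$
Both $\|B-B'\|^2$ and $\|B\|^2$ are nonnegative combinations of $\chi_6^2$ variables, with total weights $\Delta$ and $1$. By convexity, $\mathbb E\|B-B'\|^4\le48\Delta^2$ and $\mathbb E\|B\|^{-4}\le1/8$. Cauchy–Schwarz now gives
$$\mathbb E\|P_\Gamma(Y)-P_\Gamma(Y')\|^2\le16\sqrt6\,\Delta\le80\,D_p(Y',Y).\qquad∎$$

### Proof of Lemma 5

Condition on the past at step $j$ and drop the subscript $j$. Let $P_{V^\perp}$ and $P_{W^\perp}$ denote orthogonal projections. By Lemma 4, $\varphi$ maps $W^\perp$ isometrically onto $V^\perp$. So $\widetilde O=\varphi O$ is Haar orthogonal on $V^\perp$, a space of dimension $D\ge n^2/2$. Define the cone
$$\mathcal C=\{P_{V^\perp}R+\varphi P_{W^\perp}R':\ \operatorname{rank}R\le r,\ \operatorname{rank}R'\le r\}.$$
It is fixed before the batch begins, and it is the image of a quadratic map in $q=4rn$ variables.

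*Entropy of the cone.* The projections may nearly annihilate some low-rank matrices, so a net for low-rank matrices does not give a net for the unit vectors of $\mathcal C$. We count sign patterns instead, as in Dudley's entropy bound for VC classes. Warren's theorem [20] states that $k\ge q$ real polynomials of degree at most two in $q$ variables realize at most $(8ek/q)^q$ sign vectors in $\{\pm1\}^k$.

Take $M$ unit vectors of $\mathcal C$ at pairwise distance at least $\epsilon$, where $\epsilon\le2$. A Gaussian hyperplane separates any given pair with probability at least $\epsilon/\pi$. By a union bound, some $k=\max\{q,\lceil(2\pi/\epsilon)\log M\rceil\}$ hyperplanes give the vectors distinct sign patterns with no zeros. Thus $x=(\log M)/q$ satisfies $e^x\le8e(1+2\pi x/\epsilon)$, and so
$$\log M\le Cq\log(C/\epsilon). \tag{16}$$

*Uniform near-orthogonality.* Condition also on $\det\widetilde O$. On either component of the orthogonal group, a function that is $K$-Lipschitz in the Frobenius norm is sub-Gaussian about its mean with constant $CK/\sqrt D$ [21, Theorem 5.17]. Thus for $l=1,2$ the centered version of the process $\langle z,\widetilde O^lz'\rangle$, indexed by unit vectors $z,z'\in\mathcal C$, has sub-Gaussian values and increments with constant $C/n$.

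Conjugation invariance and sign changes of pairs of rows give $\mathbb E\widetilde O=0$ and $\mathbb E\widetilde O^2=\mathrm{Id}/D$. By (16), the entropy integral of the index set is $O(\sqrt q)$. Dudley's tail inequality [22, Theorem 8.1.6] therefore bounds both processes uniformly by $1/D+C(\sqrt q+u)/n$, except with probability $Ce^{-u^2}$. Take $u=\sqrt{c_0}\,n$. For small $c_0$ and large $n$ we obtain
$$|\langle z,\widetilde O^lz'\rangle|\le\tfrac14\|z\|\,\|z'\|\qquad\text{for all }z,z'\in\mathcal C,\ l=1,2. \tag{17}$$

*Conclusion.* Any $z\in V_i\cap V^\perp$ equals $P_{V^\perp}(R+O^\top R')$, where $R$ and $R'$ are combinations of the queries in the batch and so have rank at most $r$. Therefore
$$z=z_1+\widetilde O^{-1}z_2,\qquad z_1=P_{V^\perp}R,\qquad z_2=\varphi P_{W^\perp}R'.$$
The vectors $z_1$, $z_2$ and $z_1-z_2$ all lie in $\mathcal C$, and
$$\varphi(z-Oz)=z-\widetilde Oz=\widetilde O^{-1}z_2+(z_1-z_2)-\widetilde Oz_1.$$
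By (17), the three terms on the right have pairwise correlations at most $1/4$ in absolute value. Hence
$$|z-Oz|^2\ge\tfrac12\big(\|z_1\|^2+\|z_2\|^2\big)\ge\tfrac14\|z\|^2,$$
which is (7). ∎
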